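# Alignment, Swinging, and Tumbling of the Aerial Suspended Beam: Regulating the Roll with Two Non-Communicating Robots

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two aerial robots that carry a beam by cables exert no torque about the line through the anchoring points. This work shows that they can nevertheless regulate the rotation about that line, the roll, without measuring it and without communicating. We consider the admittance-based leader-follower scheme with positive internal force and a non-vertical beam. The line is assumed to be a principal axis through the center of mass, and the two transverse moments of inertia to differ. The follower adds a sufficiently slow and weak open-loop force, whose shape depends on no load parameter. From near rest, and from initial roll errors up to nearly a quarter turn, a fading force brings the beam to rest with a roll error at most quadratic in the forcing frequency. For mirror-symmetric tasks this error is zero, and convergence modulo a half turn holds from almost every state near the circle of equilibria. The force fades as $t^{-1/2}$, and no square-integrable force can replace it. We also classify the response to a single slow, weak sinusoid for mirror-symmetric tasks with isotropic follower damping. A homogeneous rectangular beam aligns if its cross-section has aspect ratio above $\sqrt5$, swings forever between $\sqrt{11/7}$ and $\sqrt5$, and tumbles between $1$ and $\sqrt{11/7}$.

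## I. Introduction

Teams of aerial robots can carry objects that are too long or too heavy for one vehicle, and cables are the lightest way to attach them. Full-pose control of a cable-suspended body is normally entrusted to at least three robots [1], [2]. With two robots and a beam, only the position and the direction of the beam are regulated.

For a plank or a panel, however, it matters whether the load arrives flat, on edge, or spinning. We ask whether two robots can settle this last degree of freedom when each knows only its own state and the force in its own cable.

### A. Related Works

Communication-less transportation with admittance controllers is developed in [3], [4]. Gabellieri, Tognon, Sanalitro, and Franchi [5] find the equilibria of the two-robot system under parameter uncertainty, and show that a positive internal force stabilizes the direction of the beam. They set the roll aside as uncontrollable, so their stability results concern the other coordinates. We keep their model and feedback law.

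A rigid body with two torques can be controllable through inertial coupling [6]. Its attitude cannot be asymptotically stabilized by smooth time-invariant feedback [7], but it can by time-varying feedback [8]. A frictionless unactuated joint can likewise be stabilized by iterated steering [9]. These controllers measure the unactuated coordinate.

Open-loop vibration creates an averaged potential [10] and has been used to steer an unactuated joint [11]. Convergence there relies on friction acting on the steered coordinate. The roll of our beam has no friction.

That a periodic drive can transfer dissipation from a damped mode to an undamped one is the principle of cavity cooling, applied to rods and disks in [12]. We borrow this idea, with the admittance controllers in place of the cavity. For a beam, gyroscopic and geometric-phase terms compete with the transferred dissipation and can reverse its sign.

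The averaged equation of Sec. V-A is a Josephson equation, whose limit cycles are well studied [13], [14]. What is new there is its derivation for the beam, and the resulting statements about the full closed loop.

### B. Contributions and Outline

Under the assumptions of Sec. II, and for sufficiently slow and weak forcing in the first two items, we prove the following.

- A signal matched to the follower's damping gain regulates the roll of any beam with unequal transverse moments of inertia, from initial states near rest (Theorem 1). The admissible frequency and amplitude depend on the load, but the shape of the signal does not.
- Under a single sinusoid, in mirror-symmetric tasks with isotropic follower damping, the beam aligns, swings, or tumbles according to two thresholds on one inertia ratio (Theorem 2).
- Under square-integrable open-loop forces, the initial states that converge to a given one of the equilibrium poses form a null set (Theorem 3).

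Sec. II recalls the model. Sec. III reduces the closed loop to one equation for the roll. Sec. IV proves convergence. Sec. V treats the roles of the cross-section and of the signal energy. Sec. VI concludes.

## II. Background

*1) Load and cable model.* The load has mass $m_L$, inertia $J_L$, center of mass $p_L$, attitude $R_L$, and body angular velocity $\omega$. The cables are anchored at $p_L+b_1R_Le_1$ and $p_L-b_2R_Le_1$, with $b_i>0$ and $L=b_1+b_2$. If $l_i$ is the vector from anchor $i$ to the position $p_i$ of robot $i$, then

$$
m_L\ddot p_L=f_1+f_2-m_Lge_3,\qquad J_L\dot\omega+\omega\times J_L\omega=e_1\times R_L^\top(b_1f_1-b_2f_2),\tag{1}
$$

where $f_i=k_i\max\{|l_i|-l_{0i},0\}\,l_i/|l_i|$ and $k_i,l_{0i}>0$.

*2) Robots and controller.* As in [5], the robots realize the admittance laws

$$
M_i\ddot p_i=-B_i\dot p_i-K_ip_i-f_i+\pi_i+u_i(t).\tag{2}
$$

The gains $M_i$, $B_i$, and $K_1$ are symmetric positive definite, and the follower has $K_2=0$. The constants $\pi_i$ are computed from a desired pose $(\bar p_L,\bar R_L)$, an internal force $t_L$, and nominal parameters, marked by hats, which may be wrong. The open-loop forces $u_i$ are our only addition.

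*3) Equilibria.* For $u_i=0$, Theorem 2 of [5] gives the equilibrium forces

$$
f_2^{eq}=\frac{\hat b_1\hat m_Lg}{\hat L}e_3-t_L\bar R_Le_1,\qquad f_1^{eq}=m_Lge_3-f_2^{eq}.
$$

It also shows that the beam is parallel to

$$
a=b_1f_1^{eq}-b_2f_2^{eq}=\xi ge_3+Lt_L\bar R_Le_1,\qquad \xi=b_1m_L-\hat b_1\hat m_LL/\hat L .
$$

Put $\kappa=|a|$. The equilibria with $R_Le_1=a/\kappa$ share the same positions and differ only in the roll. We call them the *equilibrium circle*.

*4) Assumptions and task.* Throughout, we assume:

- **A1.** $t_L>0$ and $\bar R_Le_1$ is not vertical. Hence $\kappa>0$, and both cables are taut at equilibrium.
- **A2.** $J_L=\operatorname{diag}(J_1,J_2,J_3)$, with the axes labeled so that $\Delta:=J_2-J_3\ge0$. The third body axis is then the wide direction of the cross-section.
- **A3.** The desired wide direction $n=\bar R_Le_3$ satisfies $\sigma:=|n\times a|/\kappa>0$.

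The *target attitude* $R_*$ has $R_*e_1=a/\kappa$, and $R_*e_3$ along the projection of $n$ onto $a^\perp$. It is the attitude on the equilibrium circle whose wide direction is closest to $n$. If $\xi=0$, then $R_*=\bar R_L$. We do not address the position and pitch errors studied in [5].

**Definition 1.** Let $Q$ be the reflection in the vertical plane spanned by $e_3$ and $\bar R_Le_1$. The task is *mirror-symmetric* if all gains commute with $Q$ and $Qn=\pm n$.

For example, carrying a plank flat or on edge is mirror-symmetric whenever each gain has the form $\operatorname{diag}(c,c,c')$, whatever the parameter errors.

By (1), $J_1\dot\omega_1=\Delta\,\omega_2\omega_3$. If $\Delta=0$, no control can stop a spinning beam, so $\Delta>0$ is necessary for our purpose.

## III. Roll Dynamics under Weak Forcing

Until Sec. V-B we take $u_1=0$ and

$$
u_2(t)=\epsilon(t)\,d(\Omega t),\qquad d(\theta)=\sum_{k\text{ odd}}d_k\sin k\theta,\qquad \epsilon(t)=(\epsilon_0^{-2}+2\nu t)^{-1/2},\tag{3}
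$$

with a finite sum and $\nu\ge0$. Thus $\dot\epsilon=-\nu\epsilon^3$. The force is periodic if $\nu=0$ and fades if $\nu>0$. Brackets $\langle\cdot\rangle$ denote the mean over a period.

### A. Coordinates

Near the equilibrium circle, write $R_L=R_*R_\eta R_x(\phi)$. Here $R_x(\phi)$ is the roll about $e_1$, and $R_\eta$ has rotation vector $(0,\eta)$ with $\eta\in\mathbb R^2$. Define

$$
S=\begin{bmatrix}0&-1\\1&0\end{bmatrix},\quad h=\omega_1,\quad w=e^{\phi S}\begin{bmatrix}\omega_2\\\omega_3\end{bmatrix},\quad J(\phi)=e^{\phi S}\operatorname{diag}(J_2,J_3)e^{-\phi S}.
$$

Then

$$
J'=SJ-JS=\Delta\begin{bmatrix}-\sin2\phi&\cos2\phi\\\cos2\phi&\sin2\phi\end{bmatrix}.
$$

Let $z\in\mathbb R^{22}$ collect the displacements $\tilde p_1,\tilde p_2,\tilde p_L$ from equilibrium, their velocities, $\eta$, and $w$. The state is $(z,\phi,h)$. The set

$$
\mathcal T_r=\{|z|<r,\ |h|<r,\ \phi\text{ arbitrary}\}
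$$

is a tube around the whole equilibrium circle.

The body angular velocity of $R_\eta$ is $\dot\eta-\frac12\eta\times\dot\eta$ up to cubic terms. Therefore $\dot\eta=w+O(|z|^3)$, and

$$
\dot\phi=h+\tfrac12(S\eta)^\top w+O(|z|^3),\qquad J_1\dot h=\tfrac12w^\top J'w.\tag{4}
$$

The other two Euler equations read

$$
J\dot w+h(J'-J_1S)w=\tau+O(|z|^3),
$$

where the cable torque $\tau$, expressed in the frame $R_*R_\eta$, does not depend on $\phi$. Without forcing, the set $z=0$ is invariant and consists of steady spins. All equations are $\pi$-periodic in $\phi$.

To describe the terms linear in $z$, put $\Pi=[R_*e_2\ \ R_*e_3]$ and $\Lambda=LS^\top\Pi^\top$. The first-order variations of the cable vectors are

$$
\tilde l_1=\tilde p_1-\tilde p_L+b_1\Pi S\eta,\qquad \tilde l_2=\tilde p_2-\tilde p_L-b_2\Pi S\eta .
$$

In the coordinates $x=(\tilde p_1,\tilde l_1,\tilde l_2,\eta)$ we have $\tilde p_2=\mathbf Ex:=\tilde p_1-\tilde l_1+\tilde l_2+\Lambda^\top\eta$. Up to a constant, the potential of (1)–(2) is

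$$
\tfrac12\tilde p_1^\top K_1\tilde p_1+\sum_i\Big[\tfrac{k_i}2(|l_i|-l_{0i})^2-l_i^\top f_i^{eq}\Big]-a^\top R_Le_1 .
$$

Its Hessian is $\mathbf K=\operatorname{diag}(K_1,H_1,H_2,\kappa I_2)$. The matrix $H_i$ has eigenvalue $k_i$ along cable $i$ and $|f_i^{eq}|/|l_i^{eq}|$ across it, so $\mathbf K>0$. The linear part of the $z$-equation is thus the first-order form of

$$
\mathbf M(\phi)\ddot x+(\mathbf D+h\mathbf N(\phi))\dot x+\mathbf Kx=\mathbf E^\top u_2.\tag{5}
$$

Here $\mathbf M>0$ is the mass matrix, and $x^\top\mathbf Dx=\sum_i\tilde p_i^\top B_i\tilde p_i$. The $\eta\eta$ block of $\mathbf D$ is

$$
D=\Lambda B_2\Lambda^\top>0 .
$$

The matrices $\mathbf M'$ and $\mathbf N$ vanish outside their $\eta\eta$ blocks, which are $J'$ and $J'-J_1S$.

**Lemma 1.** For $h=0$ and each fixed $\phi$, system (5) is exponentially stable.

*Proof.* Let $(\mathbf Ms^2+\mathbf Ds+\mathbf K)x=0$ with $x\ne0$ and $\operatorname{Re}s\ge0$. Multiplying by $x^*$ gives a scalar quadratic with positive outer coefficients, which forces $x^*\mathbf Dx=0$. Hence $\tilde p_1=\tilde p_2=0$. The robot equations then give $H_i\tilde l_i=0$, and $\mathbf Ex=0$ gives $\eta=0$, a contradiction. ∎

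### B. Reduction to One Equation

We use the following form of the invariant manifold theorem [15], [16, Thm. 4.1]. For the submersion property, see [17, Prop. 1 and Cor. 2].

> Let a smooth flow have a compact invariant manifold without boundary. Suppose the linearized flow contracts an invariant normal bundle exponentially, and grows at most polynomially on tangent vectors in both time directions. Fix a finite $k\ge2$. Then every smooth, sufficiently $C^1$-close vector field has a $C^1$-close invariant manifold of class $C^k$, which contains every orbit staying nearby for all time. A $C^1$ submersion maps each nearby point to a base point on this manifold. The orbits of the two points are within $C\varrho e^{-ct}$ of each other, where $\varrho$ is the initial distance to the manifold.

**Proposition 1 (reduction).** Fix $d$, $\Omega$, and $\nu$. For small $|h|$ and $\epsilon$, the closed loop has an exponentially attracting invariant manifold, periodic in $t$ when $\epsilon$ is regarded as a state. It carries coordinates $(\psi,v)$ in which

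$$
z=O(\epsilon),\qquad \phi=\psi+O(\epsilon^2),\qquad h=v+O(\epsilon^2),
$$

$$
\dot\psi=v,\qquad \dot v=\epsilon^2\big[T(\psi)-\gamma(\psi)v+\rho(t,\psi,v,\epsilon)\big].\tag{6}
$$

The functions $T$ and $\gamma$ are given by (9) below and do not depend on $\nu$. The remainder is periodic in $t$ and $\psi$, and

$$
|\rho|+|\partial_\psi\rho|\le C(v^2+\epsilon^2),\qquad |\partial_v\rho|\le C(|v|+\epsilon).\tag{7}
$$

For small $r$ and $\epsilon_0$, a $C^1$ submersion assigns to each initial state in $\mathcal T_r$ initial data for (6), with

$$
|\psi(0)-\phi(0)|\le C\varrho,\qquad |v(0)-h(0)|\le C\varrho^2,\qquad \varrho=|z(0)|+\epsilon_0.\tag{8}
$$

If $|v|$ remains below a fixed small constant, the closed-loop solution approaches the corresponding solution on the manifold exponentially.

*Proof. Step 1: the manifold.* Regard $\Omega t\bmod2\pi$ and $\epsilon$ as states, and take $\phi$ modulo $\pi$. Let $\mathsf c$ be a smooth periodic function equal to the identity on $[-1,1]$. Write $h=h_1\hat h$ and $\epsilon=\epsilon_1\hat\epsilon$, and replace $\hat h,\hat\epsilon$ by $\mathsf c(\hat h),\mathsf c(\hat\epsilon)$ on the right-hand sides. The variables other than $z$ now range over a torus, and the equations are unchanged for $|h|\le h_1$ and $|\epsilon|\le\epsilon_1$.

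For $\epsilon_1=0$, the torus $z=0$ is invariant and its tangent vectors grow at most linearly. By (4), the $z$-directions form an invariant normal bundle. Lemma 1 provides a quadratic Lyapunov function for them, smooth and periodic in $\phi$, which remains strict if $h_1$ is small.

Fix such an $h_1$, and then a small $\epsilon_1>0$. The theorem gives an invariant graph, with as many derivatives as we need. It contains the invariant set $z=\epsilon=0$, so it has the form $z=\epsilon Z(t,\phi,h,\epsilon)$.

Distinct values of $\Omega t$ or of $\epsilon$ do not approach each other exponentially. The base-point map therefore preserves both, and restricts to a submersion when they are fixed. A solution and its base solution differ by $O(\varrho e^{-ct})$ and both have $z=O(\varrho)$. By (4), their values of $\dot h$ differ by $O(\varrho^2e^{-ct})$. Integrating from $t=\infty$ gives (8), up to the $O(\epsilon^2)$ change of variables in Step 3.

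*Step 2: Taylor coefficients.* On the graph, (4) becomes $\dot\phi=h+\epsilon^2F$ and $\dot h=\epsilon^2G$. At $\epsilon=0$, invariance says that $Z$ solves (5) with input $d(\Omega t)$ and with $d/dt$ replaced by $\partial_t+h\partial_\phi$.

Write the position part of this solution as $X_0+hX_1+O(h^2)$. Put $s=\partial_t$ and $\mathbf P=\mathbf Ms^2+\mathbf Ds+\mathbf K$, which is invertible on periodic functions by Lemma 1. Then

$$
\mathbf PX_0=\mathbf E^\top d,\qquad \mathbf P\,\partial_\phi X_0=-s^2\mathbf M'X_0,\qquad \mathbf PX_1=-\mathbf P_s\,\partial_\phi X_0-s\mathbf NX_0 ,
$$

where the subscript $s$ denotes differentiation of the symbol. The velocity part is $sX_0+h(sX_1+\partial_\phi X_0)+O(h^2)$.

Let $\chi(s,\phi)$ be the $\eta\eta$ block of $\mathbf P^{-1}$. Denote by $\eta_0$ the $\eta$-component of $X_0$, and by $w_0+hw_1$ that of the velocity. Using $(\mathbf P^{-1})_s=-\mathbf P^{-1}\mathbf P_s\mathbf P^{-1}$, we obtain

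$$
w_0=s\eta_0,\qquad \partial_\phi\eta_0=-s\chi J'w_0,\qquad w_1=-\big[(s^2\chi)_sJ'-J_1s\chi S\big]w_0 .
$$

At $h=\epsilon=0$, equation (4) and an integration by parts give

$$
\langle G_h\rangle=\langle w_0^\top J'w_1\rangle/J_1,\qquad \langle F_\phi\rangle=\langle w_0^\top S\,\partial_\phi\eta_0\rangle .
$$

Define $T=\langle G\rangle$ and $\gamma=-\langle G_h+F_\phi\rangle$ there. Explicitly,

$$
T=\frac{\langle w_0^\top J'w_0\rangle}{2J_1},\qquad \gamma=\frac1{J_1}\Big\langle w_0^\top\big[J'(s^2\chi)_sJ'-J_1s(J'\chi S-S\chi J')\big]w_0\Big\rangle.\tag{9}
$$

Moreover, $\langle G_\epsilon\rangle=0$ at $h=\epsilon=0$. Indeed, $Z$ contains only odd harmonics there. The derivative $Z_\epsilon$ solves the stable linear system with a forcing quadratic in $Z$, so it contains only even harmonics. Finally, $G_\epsilon$ is bilinear in $Z$ and $Z_\epsilon$.

*Step 3: averaging.* Differentiating $\dot\phi=h+\epsilon^2F$ gives

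$$
\ddot\phi=\epsilon^2(G+F_t+\dot\phi F_\phi)+O(\epsilon^4)=\epsilon^2\big[g_0+\dot\phi g_1+\epsilon g_2+O(\dot\phi^2+\epsilon^2)\big].
$$

The functions $g_j(t,\phi)$ have means $T$, $-\gamma$, and $0$. Choose periodic functions $\vartheta_j(t,\phi)$ with

$$
\partial_t^2\vartheta_0=g_0-T,\qquad \partial_t^2\vartheta_1=g_1+\gamma-2\partial_t\partial_\phi\vartheta_0,\qquad \partial_t^2\vartheta_2=g_2 .
$$

Set $\psi=\phi-\epsilon^2(\vartheta_0+\dot\phi\vartheta_1+\epsilon\vartheta_2)$ and $v=\dot\psi$. Two differentiations give (6), with $\rho$ vanishing to second order at $(v,\epsilon)=0$. This implies (7). ∎

### C. Slow Signals

Put $\Sigma_1=\langle d'd'^\top\rangle$ and $\Sigma_2=\langle d''d''^\top\rangle$. At low frequency, $\Sigma_1$ determines the aligning torque and $\Sigma_2$ determines the damping.

**Proposition 2.** As $\Omega\to0$, uniformly in $\phi$ together with first derivatives,

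$$
T=\frac{\Omega^2}{2J_1\kappa^2}\operatorname{tr}\big(J'\Lambda\Sigma_1\Lambda^\top\big)+O(\Omega^4),\tag{10}
$$

$$
\gamma=\frac{\Omega^4}{J_1\kappa^4}\operatorname{tr}\big[(3J'DJ'-2J_1J'DS)\,\Lambda\Sigma_2\Lambda^\top\big]+O(\Omega^5).\tag{11}
$$

If the task is mirror-symmetric and $Qd_k=\pm d_k$ for each $k$, then $T$ is odd for every $\Omega$.

*Proof.* Since $\mathbf K$ is block diagonal,

$$
\chi=\kappa^{-1}I_2-s\kappa^{-2}D+O(s^2),\qquad w_0=\Omega\kappa^{-1}\Lambda d'(\Omega t)+O(\Omega^2).
$$

This gives the leading term of (10). Let $Y(s)$ be the transfer matrix from $u_2$ to $\eta$. Harmonic $k$ contributes

$$
\frac{k^2\Omega^2}{4J_1}\,d_k^\top Y(-ik\Omega)^\top J'\,Y(ik\Omega)\,d_k
$$

to $T$. By transposition this is even in $\Omega$, which gives the error in (10).

The operator in the formula (9) for $\gamma$ equals

$$
\frac s\kappa\big[2J'^2-J_1(J'S-SJ')\big]-\frac{s^2}{\kappa^2}\big[3J'DJ'-J_1(J'DS-SDJ')\big]+O(s^3).
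$$

The first bracket is symmetric, so it contributes the mean of a time derivative, which is zero. In the second term, integrate by parts and use $(SDJ')^\top=-J'DS$. This yields (11).

In the mirror-symmetric case, $Q$ commutes with $H_i$, and $Q\Pi=\Pi Q_2$ with $Q_2=\pm\operatorname{diag}(1,-1)$. At $h=0$, system (5) is invariant under

$$
(\tilde p_1,\tilde l_i,\eta,\phi,u_2)\mapsto(Q\tilde p_1,Q\tilde l_i,-Q_2\eta,-\phi,Qu_2).
$$

Also, $Q_2J'(-\phi)Q_2=-J'(\phi)$. The contribution of each harmonic is unchanged by $d_k\mapsto-d_k$, and is therefore odd in $\phi$. ∎

### D. Periodic Motions and an Energy Identity

**Lemma 2.** Suppose the zeros $\psi_j$ of $T$ are simple and $\epsilon_0$ is small.

(a) If $\nu=0$, then (6) has $2\pi/\Omega$-periodic solutions $\Psi_j=\psi_j+O(\epsilon^2)$. If $T'(\psi_j)<0$, both Floquet exponents have real part $-\frac12\epsilon^2(\gamma(\psi_j)+O(\epsilon))$. After a further $O(\epsilon^2)$ change of variables preserving (6)–(8), we have $\Psi_j\equiv\psi_j$ and

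$$
|\rho|\le C\big(v^2+\epsilon|v|+\epsilon^2|T(\psi)|\big).\tag{12}
$$

(b) For $\nu\ge0$, if $T'(\psi_j)>0$, the initial data with $(\psi,v)\to(\psi_j,0)$ form a null set.

Whenever $\nu=0$, we use the variables of (a).

*Proof.* (a) Let $P=2\pi/\Omega$. Periodicity means that $\psi(P)-\psi(0)$ and $\int_0^P(T-\gamma v+\rho)\,dt$ vanish. At $\epsilon=0$ and initial data $(\psi_j,0)$ they do, with Jacobian determinant $-P^2T'(\psi_j)\neq0$. The implicit function theorem gives $\Psi_j$.

Periodicity and (6) give $\dot\Psi_j=O(\epsilon^2)$. Averaging (6) then gives $\Psi_j=\psi_j+O(\epsilon^2)$. Substituting back shows that $\ddot\Psi_j$ and $\dot\Psi_j$ are $O(\epsilon^4)$.

In the variables $(\psi,v/\epsilon)$, the monodromy matrix is

$$
I_2+\epsilon P\begin{bmatrix}0&1\\T'(\psi_j)&0\end{bmatrix}+O(\epsilon^2).
$$

If $T'(\psi_j)<0$, its eigenvalues are complex conjugate. By Liouville's formula, their product is $\exp[-\epsilon^2P(\gamma(\psi_j)+O(\epsilon))]$.

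Now take a $\pi$-periodic family of bump functions $\mathsf b_j$ with disjoint supports, each equal to one near $\psi_j$. Replace $\psi$ by $\psi-\sum_j\mathsf b_j(\psi)(\Psi_j(t)-\psi_j)$. This changes $\psi$ by $O(\epsilon^2)$, $v$ by $O(\epsilon^2|v|+\epsilon^4)$, and $\dot v$ by $O(\epsilon^2v^2+\epsilon^4)$. The same bounds hold after differentiation in $\psi$, and the $v$-derivative of the last change is $O(\epsilon^2|v|+\epsilon^4)$. Thus (6)–(8) persist. Now $\rho(t,\psi_j,0,\epsilon)=0$, so (7) implies (12).

(b) Consider two such solutions that stay in a small fixed ball around $(\psi_j,0)$ for $t\ge t_0$. The difference $\zeta$ of their angles satisfies $\ddot\zeta=a_1(t)\zeta+a_2(t)\dot\zeta$ with $a_1>0$. If $\zeta(t_0)=0$ and $\dot\zeta(t_0)>0$, then $\dot\zeta$ cannot reach zero, which contradicts $\zeta\to0$.

The states at time $t_0$ of these solutions therefore meet each line $\psi=\text{const}$ at most once. They form a null set by Fubini's theorem. Pull back to time zero and take the union over integers $t_0$. ∎

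Let $U'=-T$ with $U(\pi/2)=0$. For a constant $\mu$, put

$$
y=v/\epsilon,\qquad q=(y^2+T^2)^{1/2},\qquad W_\mu=\tfrac12y^2+U(\psi)-\mu vT(\psi).
$$

Differentiation along (6) gives

$$
\dot W_\mu=-\epsilon^2\big[(\gamma+\mu T'-\nu)y^2+\mu T^2\big]+\mathcal R,\qquad \mathcal R=v\rho+\mu\epsilon^2T(\gamma v-\rho).\tag{13}
$$

If $\nu=0$, then (12) gives $|\mathcal R|\le C(|v|+\epsilon)\epsilon^2q^2$. If $\nu>0$, then (7) gives the same bound with an additional term $C\epsilon^3q$.

## IV. Stability Analysis

The term proportional to $J_1$ inside the trace (11) has no fixed sign. The follower can cancel it without knowing the load.

**Definition 2.** A signal $d$ as in (3) is *matched* if

$$
\Sigma_1=I_3+nn^\top,\qquad \Sigma_2=\lambda B_2\quad\text{for some }\lambda>0 .
$$

For a mirror-symmetric task, we also require $Qd_k=\pm d_k$ for each $k$.

Six harmonics suffice. Let $\Sigma=I_3+nn^\top$. Let $o_1,o_2,o_3$ be orthonormal eigenvectors of $\Sigma^{-1/2}B_2\Sigma^{-1/2}$, with eigenvalues $\beta_j$. In the mirror-symmetric case, choose them to be eigenvectors of $Q$ as well.

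Choose $\lambda$ and an even $N\ge6$ with $25\le\lambda\beta_j\le N^2$ for all $j$. With $m_j=2j-1$, define $\alpha_j\in[0,1]$ by $(1-\alpha_j)m_j^2+\alpha_j(m_j+N)^2=\lambda\beta_j$. By orthogonality of the harmonics,

$$
d(\theta)=\sqrt2\sum_{j=1}^3\Sigma^{1/2}o_j\left[\sqrt{1-\alpha_j}\,\frac{\sin m_j\theta}{m_j}+\sqrt{\alpha_j}\,\frac{\sin(m_j+N)\theta}{m_j+N}\right]
$$

is matched. It depends only on $B_2$ and the desired attitude.

**Theorem 1 (roll regulation).** Assume A1–A3 and $\Delta>0$. Let $d$ be matched, and fix $\delta\in(0,\pi/2)$. For every sufficiently small $\Omega>0$ there are an angle $\phi_\Omega=O(\Omega^2)$ and a number $\nu_0>0$ with the following property. For each $\nu\in[0,\nu_0)$ there are $r,\bar\epsilon>0$ such that, under the force (3) with $0<\epsilon_0<\bar\epsilon$:

1. If $\nu=0$, the closed loop has an exponentially stable periodic motion with $z=O(\epsilon_0)$, $h=O(\epsilon_0^2)$, and $\phi=\phi_\Omega+O(\epsilon_0^2)$.

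2. Every solution with $|\phi(0)|\le\pi/2-\delta$ and $|z(0)|^2+|h(0)|\le r\epsilon_0$ converges to that motion if $\nu=0$. If $\nu>0$, it converges to the rest state $(z,\phi,h)=(0,\phi_\Omega,0)$.

3. If the task is mirror-symmetric, then $\phi_\Omega=0$. The convergence in item 2 then holds, with $\phi$ taken modulo $\pi$, for almost every initial state in $\mathcal T_r$.

The tube in item 3 does not shrink as $\epsilon_0\to0$.

*Proof. Torque and damping.* We have $\Lambda\Lambda^\top=L^2I_2$, $\Lambda n=L\sigma(1,0)^\top$, and $\operatorname{tr}J'=0$. Thus (10) becomes

$$
T=-T_0\sin\psi\cos\psi+O(\Omega^4),\qquad T_0=\frac{\Omega^2L^2\sigma^2\Delta}{J_1\kappa^2}.\tag{14}
$$

For small $\Omega$, the zeros of $T$ are simple and lie within $O(\Omega^2)$ of the multiples of $\pi/2$. Let $\phi_\Omega$ be the zero near $0$. In the mirror-symmetric case, $T$ is odd and $\pi$-periodic. Its zeros are then exactly those multiples, and $U$ is periodic.

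Next, $\Lambda\Sigma_2\Lambda^\top=\lambda D$. Since $DSD$ is skew and $J'$ is symmetric, $\operatorname{tr}(J'DSD)=0$. Hence (11) becomes

$$
\gamma=\frac{3\lambda\Omega^4}{J_1\kappa^4}\big\|D^{1/2}J'D^{1/2}\big\|_F^2+O(\Omega^5),\tag{15}
$$

which is positive at every roll angle for small $\Omega$. Fix such an $\Omega$. Item 1 follows from Lemma 2(a) and Proposition 1.

*Lyapunov function.* Choose $\mu>0$ with $\gamma+\mu T'>0$ everywhere. Put $4c=\min\{\mu,\min(\gamma+\mu T')\}$ and $\nu_0=c/2$.

While $|v|$ and $\epsilon$ are small, (13) and Young's inequality give $\dot W_\mu\le-c\epsilon^2q^2+C_0\epsilon^4$. The last term is absent if $\nu=0$. Let $V=W_\mu$ if $\nu=0$, and $V=W_\mu+C_0\epsilon^2/(2\nu)$ otherwise. Then

$$
\dot V\le-c\epsilon^2q^2,\qquad \tfrac14y^2+U-C\epsilon^2\le V\le y^2+U+C\epsilon^2.\tag{16}
$$

*Confinement.* In item 2, (8) gives $|\psi(0)|\le\pi/2-3\delta/4$ and $|y(0)|\le C(r+\epsilon_0)$. By (14), for small $\Omega$ the values $U(\pm(\pi/2-\delta/2))$ exceed the maximum of $U$ on $|\psi|\le\pi/2-3\delta/4$. For small $r$ and $\epsilon_0$, (16) therefore keeps $|\psi|<\pi/2-\delta/2$ and $|v|\le C\epsilon_0$. The only zero of $T$ in this interval is $\phi_\Omega$.

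In item 3, $U$ is bounded, so $y^2\le4y(0)^2+C$. Hence $v^2\le4v(0)^2+C\epsilon_0^2$.

In both cases $v$ stays small, so (16) and Proposition 1 apply for all time.

*Convergence.* The function $V$ decreases to a limit $V_\infty$, and $\int\epsilon^2q^2\,dt<\infty$. If $\nu=0$, Barbalat's lemma gives $q\to0$.

If $\nu>0$, then $\int\epsilon^2dt=\infty$ gives $\liminf q=0$, so $V_\infty$ is a critical value of $U$. If it is the minimum value, as it must be in item 2, the lower bound in (16) gives $q\to0$.

Otherwise $V_\infty=\max U$, and $E=V-V_\infty$ satisfies $0\le E\le q^2+C\epsilon^2$. Consequently,

$$
\frac d{dt}\frac E{\epsilon^2}\le-cq^2+2\nu E\le\epsilon^2\Big[cC-(c-2\nu)\frac E{\epsilon^2}\Big],
$$

and $E=O(\epsilon^2)$.

Suppose $q(t)\ge q_0>0$ at arbitrarily large times. Since $|\dot q|\le C\epsilon$, we have $q\ge q_0/2$ on a following interval of length proportional to $1/\epsilon(t)=O(\sqrt t)$. On that interval $\epsilon\ge\epsilon(t)/2$. By (16), $E(t)\ge c'\epsilon(t)$ for a constant $c'>0$, contradicting $E=O(\epsilon^2)$.

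Thus $q\to0$ in all cases, and $(\psi,v)\to(\psi_j,0)$ for some zero $\psi_j$. This proves item 2. In item 3, Lemma 2(b) excludes the odd multiples of $\pi/2$ outside a null set. The preimage of a null set under a $C^1$ submersion is null, which completes the proof. ∎

**Remark 1 (internal force).** The tilt amplitude is proportional to $\epsilon/\kappa$ at leading order. By (15), at fixed tilt amplitude the leading term of the roll decay rate is proportional to $\kappa^{-2}$, where $\kappa=Lt_L$ if $\xi=0$. A larger internal force thus reduces the pitch error [5] but slows the regulation of the roll.

## V. The Roles of the Cross-Section and of the Signal Energy

### A. Rocking with a Single Sinusoid

The obvious alternative to a matched signal is to rock the beam along $n$. To leading order this produces the same aligning torque (14). Whether the beam settles, however, depends on its shape.

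**Theorem 2 (alignment, swinging, tumbling).** Assume A1–A3, a mirror-symmetric task, $B_2=\beta I_3$, and $\Delta/J_1\notin\{0,2/9,2/3\}$. Let $d=\sqrt2\,n\sin\theta$ and $\nu=0$. For every sufficiently small $\Omega$ there are $r,\bar\epsilon,\delta>0$ such that, for $0<\epsilon_0<\bar\epsilon$, almost every solution starting in $\mathcal T_r$ behaves as follows, with $\phi$ lifted to $\mathbb R$.

1. If $\Delta/J_1>2/3$, it *aligns*: it converges to an exponentially stable periodic motion with $\phi=O(\epsilon_0^2)$ modulo $\pi$.
2. If $2/9<\Delta/J_1<2/3$, it *swings*: $\phi$ is bounded and $\limsup\phi-\liminf\phi\ge\delta$.
3. If $\Delta/J_1<2/9$, it *tumbles*: $\phi\to+\infty$ or $\phi\to-\infty$.

*Proof.* Here $\Sigma_1=\Sigma_2=nn^\top$ and $D=\beta L^2I_2$. By Proposition 2, $T$ is odd and satisfies (14), while

$$
\gamma=\gamma_0\big(\alpha-\cos2\psi+O(\Omega)\big),\qquad \alpha=\frac{3\Delta}{2J_1},\qquad \gamma_0=\frac{2\beta\Omega^4L^4\sigma^2\Delta}{\kappa^4}.
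$$

If $\alpha>1$, then $\gamma>0$ everywhere, and the proof of Theorem 1 gives item 1. Assume from now on that $0<\alpha<1$.

*Boundedness.* Write $o(1)$ for functions made uniformly as small as desired by choosing first $\Omega$, and then $|v|$ and $\epsilon$, small. Since $T$ vanishes exactly at the multiples of $\pi/2$,

$$
T=-(1+o(1))T_0\sin\psi\cos\psi,\qquad 2U=-(1+o(1))T_0\cos^2\psi .
$$

For $\mu=-m\gamma_0/T_0$, identity (13) reads

$$
-\frac{\dot W_\mu}{\epsilon^2\gamma_0}=\big(\alpha-(1-m)\cos2\psi+o(1)\big)y^2-(m+o(1))T_0\sin^2\psi\cos^2\psi.\tag{17}
$$

With $m=1$, the function $W_\mu$ decreases whenever $|y|$ is large. Hence $|y|\le C(1+|y(0)|)$, and $|v|\le C(\epsilon+|v(0)|)$ remains small.

*Almost no solution settles.* Choose $\delta_1\in(0,\pi/4)$ with $\gamma<0$ on $|\psi|\le\delta_1$. For a small negative $\mu$, (13) gives $\dot W_\mu\ge c\epsilon^2q^2$ there, and $W_\mu-U(0)$ is comparable to $q^2$. Only the zero solution can therefore remain in this interval forever. Together with Lemma 2(b), this shows that the solutions converging to some $(\psi_j,0)$ form a null set. We discard them.

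No remaining solution has $\psi$ bounded and eventually monotone. Otherwise Barbalat's lemma would give $v\to0$, and (6) and (12) would force the limit of $\psi$ to be a zero of $T$.

*The second threshold.* Now take $m=2/3$ and write $W=W_\mu$. From its definition,

$$
T_0\cos^2\psi=(1+o(1))y^2-(2+o(1))W .
$$

Substitute this and $\cos2\psi=1-2\sin^2\psi$ into (17). The terms in $y^2\sin^2\psi$ cancel at leading order, leaving

$$
\frac{\dot W}{\epsilon^2\gamma_0}=\big(\tfrac13-\alpha+o(1)\big)y^2-\big(\tfrac43+o(1)\big)W\sin^2\psi.\tag{18}
$$

Let $\varsigma$ be the sign of $\frac13-\alpha$. Suppose $\varsigma W\le0$ for all time. After multiplication by $\varsigma$, both terms on the right of (18) are nonnegative. They are integrable, because $W$ is bounded. By Barbalat's lemma, $y\to0$ and $W\sin^2\psi\to0$. Then $T\to0$, so the solution is one of those discarded.

Hence $\varsigma W>0$ at some time. By (18) and Grönwall's inequality, it stays positive.

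If $\alpha<1/3$, then eventually $W>0$. Since $W=U\le0$ when $v=0$, the angle $\psi$ is eventually monotone. It is therefore unbounded, which gives item 3.

If $1/3<\alpha<1$, then eventually $W<0$. Since $W\ge0$ when $\cos\psi=0$, the angle stays in $(-\pi/2,\pi/2)$ after a shift by a multiple of $\pi$. If it eventually had one sign, then by (12) $\dot v$ would have one strict sign at all zeros of $v$, and $\psi$ would be eventually monotone. So $\psi$ vanishes at arbitrarily large times. It also leaves $[-\delta_1,\delta_1]$ at arbitrarily large times. This gives item 2 with $\delta=\delta_1/2$.

Proposition 1 transfers these conclusions, and the null set, to the closed loop. ∎

**Remark 2.** A homogeneous rectangular beam whose cross-section has aspect ratio $A\ge1$ has $\Delta/J_1=(A^2-1)/(A^2+1)$. Theorem 2 then reads:

| Aspect ratio | Response to slow, weak rocking |
|---|---|
| $A>\sqrt5\approx2.24$ | aligns |
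| $\sqrt{11/7}<A<\sqrt5$ | swings |
| $1<A<\sqrt{11/7}\approx1.25$ | tumbles |

The thresholds do not depend on the mass, the length, the cables, the internal force, or the parameter errors. A matched signal aligns the beam in all three ranges.

The threshold $2/3$ also decides local stability without any symmetry. For arbitrary gains, (11) gives

$$
\gamma(\phi_\Omega)=\frac{\Omega^4L^2\sigma^2D_{22}}{J_1\kappa^4}\,\Delta(3\Delta-2J_1)+O(\Omega^5),
$$

and Lemma 2(a) applies.

### B. Signals of Finite Energy

The fading force of Theorem 1 decays as $t^{-1/2}$. No faster power of $t$ works, even if both robots act and the signals are tailored to the true parameters.

**Theorem 3.** Assume A1–A3, and let $u_1,u_2\in L^2(0,\infty)$ be any open-loop forces. For each rest state on the equilibrium circle, the initial states whose solutions converge to it form a null set.

*Proof.* Let $\zeta=(\phi-\phi_*,h)$, where $\phi_*$ is the roll of the rest state. Near that state,

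$$
\dot z=f(z,\zeta)+\mathcal Bu,\qquad \dot\zeta=\mathcal N\zeta+\mathcal G(z,\zeta).
$$

Here $\mathcal B$ is constant, $f(0,\zeta)=0$, and $\mathcal G=O(|z|^2)$. The matrix $\mathcal N$ is nilpotent, and $A_0=f_z(0,0)$ is Hurwitz by Lemma 1.

Choose Euclidean norms with $z^\top A_0z\le-4c|z|^2$ and $\|\mathcal N\|\le c$ for some $c>0$. Take a small ball on which the Jacobian of the vector field is within $c/4$ of $\operatorname{diag}(A_0,\mathcal N)$.

Consider the convergent solutions that stay in this ball after a large integer time $t_0$. They satisfy

$$
\|z\|_2\le C\big(|z(t_0)|+\|u\|_2\big),
$$

with norms taken on $(t_0,\infty)$. The right-hand side is as small as we wish if the ball is small and $t_0$ is large. Fix $z(t_0)$, and consider the map $\Phi_t:\zeta(t_0)\mapsto\zeta(t)$ on these solutions.

*The map is injective.* The forcing cancels in the difference $(\delta z,\delta\zeta)$ of two solutions. Whenever $|\delta z|=|\delta\zeta|\ne0$, the bounds above give $\frac d{dt}(|\delta\zeta|^2-|\delta z|^2)>0$. Thus $|\delta\zeta|>|\delta z|$ persists from time $t_0$.

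*The map does not collapse area.* Let $\mathcal A=\det D\Phi_t$. The exterior product of the derivatives of the solution with respect to $\phi(t_0)$ and $h(t_0)$ has the form $\mathcal A\,\partial_\phi\wedge\partial_h+\mathcal Y$. Here $\mathcal Y$ collects the components with at least one $z$-factor. Initially $\mathcal A=1$ and $\mathcal Y=0$.

On those components, $\operatorname{diag}(A_0,\mathcal N)$ induces contraction at rate at least $3c$. Also, $f_\zeta$ and $\mathcal G_z$ are $O(|z|)$, $\mathcal G_\zeta=O(|z|^2)$, and $\operatorname{tr}\mathcal N=0$. The variational equation therefore gives

$$
|\dot{\mathcal A}|\le C|z|^2|\mathcal A|+C|z||\mathcal Y|,\qquad \frac d{dt}|\mathcal Y|\le-c|\mathcal Y|+C|z||\mathcal A| .
$$

On any finite interval starting at $t_0$, the second inequality yields $\|\mathcal Y\|_2\le C\|z\|_2\sup|\mathcal A|$. The first then yields $\sup|\mathcal A-1|\le C\|z\|_2^2\sup|\mathcal A|$. Since $\|z\|_2$ is small, $\mathcal A\ge1/2$ for all $t\ge t_0$.

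Suppose the admissible values of $\zeta(t_0)$ had positive area. By Egorov's theorem, $\Phi_t\to0$ uniformly on a subset of positive area. This is impossible, because $\Phi_t$ is injective and shrinks area by at most one half.

By Fubini's theorem, the states at time $t_0$ form a null set. The flow maps of (1)–(2) are locally bi-Lipschitz, even where a cable is slack, so the corresponding initial states also form a null set. A countable union over $t_0$ completes the proof. ∎

## VI. Conclusions

In the model of [5], with the anchoring line a principal axis, the roll can be regulated from near rest if and only if the two transverse moments of inertia differ. Neither roll sensing nor communication is needed. The velocity covariance of a weak open-loop force selects the roll angle, and its acceleration covariance determines the induced damping. Matching the latter to the follower's damping gain makes that damping positive for every such beam.

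The results are theoretical, and no simulations or experiments are reported. The effects are weak in the regime covered by the proofs: the aligning torque is of order $\epsilon^2\Omega^2$, and the decay rate is of order $\epsilon^2\Omega^4$. Friction at the anchors, aerodynamic torques, or an offset of the center of mass from the anchoring line could dominate them. Formula (9) holds at every frequency and can serve to search for faster signals. Large initial spin rates and anchoring lines that are not principal axes remain open.

## References

[1] N. Michael, J. Fink, and V. Kumar, "Cooperative manipulation and transportation with aerial robots," *Autonomous Robots*, vol. 30, 2011.

[2] S. Sun et al., "Agile and cooperative aerial manipulation of a cable-suspended load," *Science Robotics*, 2025. arXiv:2501.18802.

[3] A. Tagliabue, M. Kamel, R. Siegwart, and J. Nieto, "Robust collaborative object transportation using multiple MAVs," *Int. J. Robotics Research*, vol. 38, 2019.

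[4] M. Tognon, C. Gabellieri, L. Pallottino, and A. Franchi, "Aerial co-manipulation with cables: The role of internal force for equilibria, stability, and passivity," *IEEE Robotics and Automation Letters*, vol. 3, 2018.

[5] C. Gabellieri, M. Tognon, D. Sanalitro, and A. Franchi, "Equilibria, stability, and sensitivity for the aerial suspended beam robotic system subject to parameter uncertainty," *IEEE Trans. Robotics*, 2023. arXiv:2302.07031.

[6] P. E. Crouch, "Spacecraft attitude control and stabilization: Applications of geometric control theory to rigid body models," *IEEE Trans. Automatic Control*, vol. 29, 1984.

[7] C. I. Byrnes and A. Isidori, "On the attitude stabilization of rigid spacecraft," *Automatica*, vol. 27, 1991.

[8] P. Morin, C. Samson, J.-B. Pomet, and Z.-P. Jiang, "Time-varying feedback stabilization of the attitude of a rigid spacecraft with two controls," *Systems & Control Letters*, vol. 25, 1995.

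[9] A. De Luca, R. Mattone, and G. Oriolo, "Stabilization of an underactuated planar 2R manipulator," *Int. J. Robust and Nonlinear Control*, vol. 10, 2000.

[10] F. Bullo, "Averaging and vibrational control of mechanical systems," *SIAM J. Control and Optimization*, vol. 41, 2002.

[11] K.-S. Hong, "An open-loop control for underactuated manipulators using oscillatory inputs: Steering capability of an unactuated joint," *IEEE Trans. Control Systems Technology*, vol. 10, 2002.

[12] B. A. Stickler, S. Nimmrichter, L. Martinetz, S. Kuhn, M. Arndt, and K. Hornberger, "Ro-translational cavity cooling of dielectric rods and disks," *Physical Review A*, vol. 94, 2016. arXiv:1605.05674.

[13] J. A. Sanders and R. Cushman, "Limit cycles in the Josephson equation," *SIAM J. Mathematical Analysis*, vol. 17, 1986.

[14] X. Yu, H. Chen, and C. Liu, "The number of limit cycles of Josephson equation," arXiv:2304.13528, 2023.

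[15] N. Fenichel, "Persistence and smoothness of invariant manifolds for flows," *Indiana Univ. Math. J.*, vol. 21, 1971; "Asymptotic stability with rate conditions," I and II, *ibid.*, vols. 23 and 26, 1974 and 1977.

[16] M. W. Hirsch, C. C. Pugh, and M. Shub, *Invariant Manifolds*, Lecture Notes in Mathematics 583. Springer, 1977.

[17] J. Eldering, M. Kvalheim, and S. Revzen, "Global linearization and fiber bundle structure of invariant manifolds," *Nonlinearity*, vol. 31, 2018. arXiv:1711.03646.
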